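# Single-column LaserTank is trivial, NP-complete or PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider LaserTank with the tank confined to one column, and determine its complexity for each of the 64 sets of pieces that can be formed from the four mirrors, the solid block and the movable block. One kind of mirror, with no blocks at all, is enough for NP-completeness. Two kinds of mirror and the movable block are enough for PSPACE-completeness, although no shot can then be reflected more than twice.

## 1 Introduction

*LaserTank* is a puzzle game in which a tank rearranges blocks and mirrors by shooting at them, until its laser can reach a goal. Alexandersson and Restadh [1] proved it NP-hard for a tank that faces right and stays in one column. They used the mirrors ◹, ◿, ◸, ◺, the solid block ■ and the movable block ⊡, and noted that ⊡ can be dispensed with. We ask which of these six pieces matter. Similar questions have been studied for *Tetris* [8,9] and *Advanced Spikes 'n' Stuff* [7]. For other games with lasers and mirrors, see [5,11].

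Let LaserTank(S) be the problem of deciding whether such a single-column puzzle is solvable, when all pieces other than the tank and the goal have types in S. We prove the following.

**Theorem 1.** *Let S ⊆ {◹, ◿, ◸, ◺, ■, ⊡}.*

1. *If S contains neither ◹ nor ◿, then LaserTank(S) is decidable in linear time.*
2. *If S contains ◹, ◿ and ⊡, then LaserTank(S) is PSPACE-complete. Moreover, there are solvable puzzles with O(n²) tiles that require at least 2ⁿ⁻¹ moves.*
3. *In the remaining 40 cases, including S = {◹}, LaserTank(S) is NP-complete.*

This both sharpens and corrects [1], where the game with all six pieces is stated to be NP-complete. Membership in NP is deduced there from the fact that k moves can be verified in time polynomial in k and the board size, but k is not bounded. By Theorem 1, that statement is false unless NP = PSPACE. The corresponding statement for mirrors and solid blocks is true.

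Both of our reductions use explicit gadgets. The main difficulty is that ◹ and ◿ can never turn a beam to the right, so signals cannot be routed freely between gadgets.

### 1.1 Short background on 3-SAT and iterated circuits

The problem 3-SAT asks whether a conjunction of clauses, each with three literals, can be satisfied. It is NP-complete [3].

An instance of the *iterated monotone circuit problem* consists of a circuit of binary ∧- and ∨-gates computing a map f: {0,1}ⁿ → {0,1}ⁿ, a vector x and an index i. The question is whether fʳ(x)ᵢ = 1 for some r. This problem is PSPACE-complete [6, Lemma 3]. We may assume that i = 1 and x₁ = 0.

## 2 LaserTank with one kind of mirror

We use the rules of [1]. The board is a rectangle of tiles, with rows numbered downwards. In one move, the tank steps up or down to an empty tile, or fires to the right.

A beam that meets the slanted side of a mirror is reflected. The mirror ◹ turns a rightward beam down and an upward beam left. The mirror ◿ turns a rightward beam up and a downward beam left.

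A beam that meets a movable block, or a flat side of a mirror, stops there and pushes that piece one tile forward if that tile is empty. Solid blocks and the border stop beams and pieces. The player wins by hitting the goal.

In this section every piece is a ◹. Call a mirror *exposed* if it is the first piece in its row. A shot at an exposed mirror pushes the next mirror below it in the same column, if there is room. Nothing else can happen. In particular, mirrors only move down, and the top mirror of a column never moves.

Fix a 3-SAT expression. Each occurrence ℓ of a literal will have its own row ρ(ℓ).

**The conflict gadget** is shown in Figure 1. There is one for each pair of occurrences ℓ, ℓ′ that negate each other. Like the literal gadget of [1], it forces an irreversible choice between two outputs.

```
        I   II  III  IV  V   VI  VII
   0    ·   ·   ◹    ·   ·   ·   ·
   1    ·   ·   ◹    ·   ◹   ·   ·
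   2    ·   ·   ·    ◹   ·   ·   ·
   3    ◹   ·   ◹    ·   ·   ·   ·
   4    ·   ·   ◹    ·   ·   ·   ·
   5    ·   ·   ·    ◹   ·   ◹   ·
   6    ·   ·   ·    ·   ◹   ·   ◹
   7    ·   ◹   ·    ◹   ·   ·   ·
   8    ·   ·   ·    ◹   ·   ·   ·
```
*Fig. 1. The conflict gadget. Columns VI and VII each contain one more mirror further down, in rows ρ(ℓ) and ρ(ℓ′) respectively. These are called guards of ℓ and ℓ′.*

**Lemma 1.** *The player can expose the top mirror of either VI or VII. No play exposes both, even at different times.*

*Proof.* A shot in row 2 exposes the top of VI. A shot in row 0 followed by one in row 1 exposes the top of VII.

Columns I and II shield rows 3 and 7 permanently, so the two lowest mirrors of III and of IV never move. Hence the second mirror of III stays in rows 1–2, and the second mirror of IV stays in rows 5–6.

Suppose that the top of VII is exposed. The lower mirror of V has then moved, so the second mirror of III has left row 1. It now hides the top of IV forever. The second mirror of IV is not in row 6, so it has never moved, and it never will. It therefore hides the top of VI throughout the play. ∎

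**The clause gadget** has six rows, numbered 0 to 5. Rows 1, 2, 3 are the rows ρ(ℓ) of the three literals of the clause. The gadget has two columns. The first has mirrors in rows 0, 1 and 4. The second has one mirror in row 4 and one in the row of the goal.

### 2.1 The reduction

From top to bottom, the board consists of the rows of the conflict gadgets, the rows of the clause gadgets, the goal row and one empty row. From left to right, it consists of the tank's column, the columns of the conflict gadgets, the columns of the clause gadgets and a column containing only the goal.

**Proposition 1.** *LaserTank({◹}) is NP-hard.*

*Proof.* Given a satisfying assignment, choose one true literal in each clause. No two chosen occurrences conflict, so by Lemma 1 we can push all their guards to row 5 of their clause gadgets.

In each clause gadget, shoot in row 0 until the second mirror of the first column is in the chosen row. A shot in that row pushes the third mirror out of row 4. A shot in row 4 then removes this clause's mirror from the goal row. Once all clauses are treated, the goal can be hit.

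Conversely, the goal can only be hit along its row. So in each clause gadget the third mirror of the first column must move. When it first does, the second mirror is exposed in some row ρ(ℓ), and thus all guards of ℓ have moved. By Lemma 1, no two occurrences obtained in this way conflict. Making them all true satisfies the expression. ∎

## 3 LaserTank with two kinds of mirror and movable blocks

We now use ◹, ◿ and ⊡. A *plug* is a pair of movable blocks side by side, which no horizontal beam can move (compare the immovable 2×2 squares of [4]). All other movable blocks are called *tokens*.

A *hook* is a column containing a ◹ and, further down, a ◿. One of these mirrors lies in the *source row* of the hook. The other lies in its *end row* and has a plug somewhere to its left. Unless it meets a token, a shot in the source row travels right, then along the column, and then left to the plug. A hook is *free* if no token ever enters its source row.

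The inputs of our gadgets are hooks. An input is *lit* if a shot in its source row would reach the gadget. We first analyse the gadgets assuming that they interact only as specified. Section 3.2 gives a layout for which this holds. Time is counted in moves.

**The relay gadget** is shown in Figure 2a. It has three tokens, which start on tiles among a,…,f.

```
            3
            ↓                                    ↓
   ⊡  ⊡  ◹  ·                       idle ←    ◹  ·
   ·  ·  e  f  ·  ·  off-wire           ·  ·  ·  *  ⊡  ⊡
   ·  ·  a  b  ·  ·  on-wire            ⊡  ⊡  ·  ·  ← input
   ⊡  ⊡  d  c  ← 2                      ⊡  ⊡  ·  ·  ← input
   ⊡  ⊡  ·  ◿                       done ←    ·  ◿
         ↑                                    ↑
         1
     (a) relay                              (b) or
```
*Fig. 2. The relay gadget and an or-gadget with two inputs.*

The possible pushes are as follows, in each case provided that the target tile is empty.

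- Input 1 hits the lowest token on d, a, e, and can push d→a or a→e.
- Input 2 can push c→d.
- Input 3 hits the highest token on f, b, c, and can push f→b or b→c.
- Direct shots push e→f and a→b. They can also push tokens further right, onto the two *wires*.

Each wire ends at the source mirror of a hook, at a plug or at the goal. A token pushed onto a wire stays on it forever.

The relay is *off* if e, f and the off-wire are empty. It is *on* if a, b and the on-wire are empty. Thus the hook at the end of a wire transmits the condition "off" or "on".

Some relays have a third output. In these, the on-wire has length zero and the bottom plug is removed, so that the beam of input 3 continues left and serves as input 2 of another relay. Such a relay *flashes* if input 3 is lit and f, b, c are empty. A relay is *active* if it is on or flashing.

An *inverted* relay is a relay reflected in a horizontal line. This exchanges ◹ and ◿.

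**Lemma 2.** *If a relay is off at time t and active at time t′ ≥ t, then its inputs 1, 2, 3 are lit at some times t₁, t₂, t₃ with t ≤ t₁ < t₂ < t₃ ≤ t′.*

*Proof.* No token enters the on-wire up to time t′. At time t, all three tokens are therefore on a, b, c, d. At time t′ at most two are, so a push a→e occurs in between. Let t₁ be the time of the first one.

The beam of input 1 reaches a only if d is empty, so at time t₁ the other two tokens are on b and c. The token on c can only be moved by input 2.

If the relay flashes at t′, then c has been vacated, which gives t₂, and we take t₃ = t′. If it is on at t′, then b has been vacated. This requires a push c→d by input 2, followed by a push b→c by input 3. ∎

**Example 1.** Write a position by listing the occupied tiles. In intended play a relay rests at bcd (off) or cde (on), and every relay starts in one of these positions.

- With all inputs lit, it is switched on by bcd → abc → bce → bde → cde.
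- With input 3 lit, it is switched off by cde → cdf → bcd.
- With all inputs lit, cde → ace → ade makes it flash, and ade → bde → cde brings it back.

**The or-gadget** is shown in Figure 2b. It has one token, which starts at ∗, two free vertical hooks, and up to three inputs. Further rows may be inserted between its top and bottom, provided that no horizontal beam reaches the gadget in them.

The output *idle* is lit exactly when the token is in the right-hand column, and *done* exactly when it is in the left-hand column. So between a time when *idle* is lit and a later time when *done* is lit, some input is lit.

Conversely, the token can be pushed down to any lit input and then left. It can afterwards be returned to ∗ without using an input. We use the gadget much like a self-closing door [2].

**The clock gadget** forces the player to pass m tests in cyclic order. It uses a handshake of the kind familiar from asynchronous circuits. Its *step* k consists of five relays A_k,…,E_k, of which B_k and D_k are inverted. They are connected as follows.

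| relay | input 1 | input 2 | input 3 |
|---|---|---|---|
| A_k | free | E_{k−1} on | D_{k−1} off |
| B_k | A_k on | free | free |
| C_k | B_k on | E_{k−1} off | A_k off |
| D_k | C_k on | free | B_k off |
| E_k | D_k on | the *test* of step k | C_k off |

For k = 1 the index k−1 means m, with one change: "D_m off" goes to input 2 of B₁, and input 3 of A₁ is free. Initially E_m is on and the other relays are off. Only the relays E_k with k < m may have a flash output.

**Lemma 3.** *For every play there are times τ₁ < τ₂ < ⋯, forming a finite sequence that we continue by ∞, with the following properties. Step numbers are read modulo m.*

1. *If τ_s is finite, the test of step s is lit at time τ_s.*
2. *The relay E_k flashes only during intervals (τ_s, τ_{s+1}) with s ≡ k.*

*Proof.* Write R₁,…,R_N for A₁, B₁,…,E_m, where N = 5m, and extend this list periodically. The table shows three things.

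- Each R_j has the input "R_{j−1} on", which we call its *trigger*.
- The condition "R_i off" is an input of R_{i+2} or R_{i+3}, with a higher number than the trigger of that relay.
- If these off-inputs are ordered first by relay and then by input number, they appear in increasing order of i.

Let T₀ = 0, and let T_j be the first time after T_{j−1} at which R_j is active, or ∞ if there is none. We construct a nondecreasing sequence U_i such that R_i is off at time U_i whenever U_i is finite. It starts with U_i = 0 for −N < i < 0, and satisfies U_i ≤ T_{i+3} for i ≥ 0. Along the way we prove, by induction on j ≥ 1, that

(∗) R_j is not active during [U_{j−N}, T_j).

For j = 1, this is the definition of T₁. Let j > 1, and suppose that R_j is active at a time t ≥ U_{j−N}. By Lemma 2, its trigger is lit at some time in [U_{j−N}, t). Since U_{j−N} ≥ U_{j−1−N}, statement (∗) for j−1 shows that this time is at least T_{j−1}. Hence t > T_{j−1}, and so t ≥ T_j. This proves (∗).

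If T_j is finite, apply Lemma 2 to the interval [U_{j−N}, T_j]. As we just saw, the trigger of R_j and its higher-numbered inputs are then lit, in order, within [T_{j−1}, T_j]. For an input "R_i off" with i ≥ 0, let U_i be the corresponding time. If j = 5s, let τ_s be the time corresponding to the test. If T_j = ∞, set these times to ∞. The three observations above give the required properties of the U_i, completing the induction.

By (∗), a relay is active only during the intervals [T_j, U_j) with j ≥ 0 that belong to it. Property 2 follows, since for finite T_{5s} we have τ_s < T_{5s} and U_{5s} ≤ T_{5s+3} ≤ τ_{s+1}. ∎

The player can also run the clock as intended. By Example 1, one can switch R_j on and then R_{j−1} off, for j = 1, 2, …, as long as each test is lit when its turn comes. If E_k has a flash output, it can be made to flash before D_k is switched off.

### 3.1 The reduction

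A *bit* is an inverted relay whose input 2 is the flash of some E_k and whose other inputs are free. A *variable* v consists of two bits p_v and q_v. It has three *literals*: ¬p_v, ¬q_v, and v itself, which stands for p_v ∧ q_v.

Each literal has an inverted relay called its *repeater*. The repeater of ¬p, for a bit p, has "p off" as input 2. The repeater of v has "q_v on" as input 1 and "p_v on" as input 2. All other inputs of repeaters are free, and all repeaters start off.

We program the clock with two instructions.

- **open p** is one step with a free test, whose flash feeds the bit p. We write *open v* for *open p_v; open q_v*.
- **check K**, for a clause K with at most three literals, starts with one step for each literal, testing that its repeater is off. Two more steps follow, testing the outputs *idle* and *done* of an or-gadget. The inputs of this gadget are the "on" hooks of those repeaters.

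Each bit will be opened exactly once in the program, with p_v before q_v, and each literal will occur in at most one clause. Hence no output is needed twice.

The *value* of a bit at time t is 0 if, for some t₀ ≤ t, the bit is off at t₀ and its input 2 is unlit throughout [t₀, t). Otherwise its value is 1. A bit that is off has value 0, and by Lemma 2 a bit that is on has value 1. By Lemma 3, the value can rise only between τ_s and τ_{s+1}, where step s opens the bit.

**Lemma 4.** *If a check occupies steps s,…,s′ and τ_{s′} is finite, then the values satisfy its clause at some time in [τ_s, τ_{s′}].*

*Proof.* Between the last two tests an input of the or-gadget is lit, so some repeater is on. That repeater was off at an earlier test of the same check, and we apply Lemma 2 to it.

If its literal is ¬p, then p is off at some time in the interval. If its literal is v, then q_v is on at a time t₁ in the interval, and p_v is on at a later one. No value rises during a check, so both bits have value 1 at t₁. ∎

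We implement three kinds of assignment, each on distinct variables. In the last one, u is a new auxiliary variable.

| assignment | instructions |
|---|---|
| z ← v ∧ w | open z; check ¬p_z ∨ v; check ¬q_z ∨ w |
| z ← v ∨ w | open z; check ¬p_z ∨ v ∨ w |
| y, z ← v | open y; open z; open u; check ¬p_y ∨ ¬p_u; check ¬p_z ∨ ¬q_u; check v ∨ u |

By Lemma 4, if an assigned variable has value 1 when the last check ends, then the operands needed to justify this had value 1 during the checks. In the first two cases this is immediate. In the third, if y or z ends with value 1, then a bit of u has value 0 during one of the first two checks. It keeps that value, so the last check must be satisfied by v.

Conversely, all the clauses hold if both bits of each assigned variable are given the correct value, and both bits of u are given the value ¬v.

Now let (f, x) be an instance of the iterated monotone circuit problem. Using the third kind of assignment for fan-out, write a list of assignments that evaluates f on variables x₁,…,x_n. The list then copies the results back to x₁,…,x_n, and also copies the first result to a variable *acc*. Its length is linear in the size of the circuit, and each variable is assigned once and read at most once.

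Take one more variable g, and let G be the repeater of the literal g. One *round* of the clock is the following program.

1. One step testing that G is off.
2. open p_g; check ¬p_g.
3. The list of assignments.
4. open q_g; check ¬q_g ∨ acc.

The goal is placed at the end of the on-wire of G. Both bits of x_i start on if the given vector has a 1 in position i. All other bits start off.

**Proposition 2.** *The puzzle is solvable if and only if fʳ(x)₁ = 1 for some r ≥ 1. If r is the least such number, every solution has at least r moves.*

*Proof.* Suppose that fʳ(x)₁ = 1. The player runs the clock and gives each bit its correct value when it is opened.

In a check, the player first passes all tests up to *idle*. The player then switches on the repeater of a true literal, uses it to move the token of the or-gadget, and switches it off again. After passing *done*, the player returns the token to ∗.

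The bits of g are kept off until q_g is switched on in round r, when *acc* satisfies the last check. In round r+1 the player switches on p_g, then G, and hits the goal.

Conversely, consider any play. By induction over the assignments, the value of a variable is at most its correct value from the end of its assignment until it is next opened. In particular, if *acc* has value 1 during part 4 of round r, then fʳ(x)₁ = 1.

Suppose that the goal is hit, so that G is on. Let t₀ be the last time at which G was off. Lemma 2 gives times t₀ ≤ t₁ < t₂ such that q_g is on at t₁ and p_g is on at t₂. Say that the value of p_g last rose, up to time t₂, in round r+1. By Lemma 4, part 2 of this round has not ended at time t₂.

The test in part 1 of this round was passed before t₂, and G was off at that time. Thus t₀ is no earlier than that test. It follows that t₁ lies in round r+1, before q_g is opened.

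Since q_g has value 1 at t₁, we have r ≥ 1, and q_g had value 1 throughout the last check of round r. That check was therefore satisfied by *acc*, so fʳ(x)₁ = 1. The play has completed r rounds and hence has at least r moves. ∎

### 3.2 The layout

It remains to place the gadgets on a board. Beams may cross on tiles that stay empty. However, a vertical beam must not cross a wire, since it could push a token off it. We write [R on] and [R off] for the hooks at the ends of the wires of a relay R.

**Rows.** Each relay has a band of five rows to itself, with one exception. A bit shares its top two rows with the bottom two rows of the E_k that feeds it, and the two count as one band. From top to bottom, the bands are

A₁, C₁, E₁, D₁, B₁, …, A_m, C_m, E_m, D_m, B_m,

followed by the repeaters. Of two repeaters, the one further left is placed lower.

A free input of a relay has a new source row next to the band. For inputs 1 and 3 it is on the side from which the input enters. For input 2 it is on the side facing away from that relay's wires.

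An or-gadget serving steps k and k+1 has the test rows of E_k and E_{k+1} as its top and bottom rows. Its other rows from Figure 2b are new rows between the two steps. Its free hooks start in new rows just before step k and just after step k+1.

**Columns.** Each gadget has its own columns. Hooks that enter a gadget vertically use the columns shown in Figure 2, and every other hook has a new column. From left to right, the tank's column is followed by five groups.

1. For each variable v in turn: p_v, the repeater of ¬p_v, [p_v off], q_v, the repeater of ¬q_v, [q_v off], the repeater of v, [p_v on].
2. A₁, B₁, C₁, D₁, …, A_m, B_m, C_m, D_m, and then E_m, …, E₁. For k < m, the relay E_k is directly followed by [E_k on] and [E_k off], so its on-wire has length zero. The hook of a free input 2 comes right after its relay, or after these two hooks if they are present.
3. [E_m off], [E_m on], [D_m off].
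4. The or-gadgets.
5. The ends of the wires of the repeaters, with lower wires ending further right. An unused wire ends at a plug.

The program ends with a check, so E_m feeds no bit. The board has O(m) rows and O(m) columns.

**Lemma 5.** *On this board, mirrors and plugs never move, and tokens move only as described for their gadgets.*

*Proof.* Each row is a source row, contains a wire, contains a tile ∗, or has a plug as its first piece. By the allocation of rows and columns, a beam meets no mirrors, plugs or relays other than those intended for it. In the clock rows strictly between the top and bottom of an or-gadget, all horizontal beams stay to the left of group 4. Different or-gadgets occupy disjoint ranges of rows. So we only need to check that no vertical beam crosses a wire.

*Hooks within step k.* The hooks [A_k on], [B_k on] and [C_k on] pass the intermediate relays of the step on their left. The hook [D_k on] passes no wire. Each of [A_k off], [B_k off] and [C_k off] passes only the on-wire of its own relay, beyond the end of that wire. The wires of bits end in group 1, out of reach of all clock hooks.

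*Hooks from step k to step k+1, for k < m.* The hook [D_k off] lies in a column of A_{k+1} and passes the wires of B_k beyond their ends. The hooks [E_k on] and [E_k off] stop above the band of E_{k+1}. Every wire they pass ends to their left.

*Groups 3 and 4.* The hooks of group 3 run upwards, and lower wires lead to columns further right. They therefore pass all wires beyond their ends. The or-gadgets lie to the right of all wires of the clock and the bits, and above all repeaters.

*Hooks from bits.* These run downwards, and the wires of different variables occupy disjoint columns. Recall that p_v lies above q_v, and that an inverted relay has its on-wire above its off-wire. The hook [p_v off] passes q_v on the left. Both hooks of q_v start below p_v, and [q_v on] passes the off-wire of q_v beyond its end. The hook [p_v on] lies beyond the ends of the other three wires.

Further down, each of these hooks passes the clock and the higher repeaters on their left. It then enters its own repeater as input 1, or ends as input 2 above the wires of that repeater.

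*Remaining hooks.* The hooks of group 5 run upwards and pass only wires that end further left. A free hook of a relay stays within that relay's band and its added source rows. It passes no wire, except that a free hook of a bit may pass E_k on the left, and a free test may pass the wires of a bit beyond their ends. ∎

## 4 The classification

The next lemma supplies the bound on solution length that membership in NP requires.

**Lemma 6.** *If S omits at least one of ◹, ◿ and ⊡, then LaserTank(S) is in NP.*

*Proof.* A mirror has two adjacent flat sides, so it can be pushed in only two directions, and these are perpendicular. If ⊡ ∉ S, this covers all movable pieces.

Only ◿ turns a rightward beam up or a downward beam left. So if ◿ ∉ S, all beams and all pieces travel right or down. Symmetrically, if ◹ ∉ S, they all travel right or up.

In every case, each piece on an h × w board is pushed at most h + w times. A shortest solution has no useless shots, and at most h tank moves before each shot. Its length is therefore polynomial, and it can be verified in polynomial time by [1, Lemma 1]. ∎

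*Proof (of Theorem 1).* If S contains neither ◹ nor ◿, no shot is ever reflected. Pieces then keep their rows and their order within each row, and the pieces in the tank's column never move. The puzzle is solvable exactly when the tank can drive to the row of the goal and the goal is the first piece to its right. This proves (1).

A position takes polynomial space, and a move can be simulated in polynomial time. So LaserTank(S) is in NPSPACE, which equals PSPACE [10]. Proposition 2 and Lemma 5 give PSPACE-hardness when S contains ◹, ◿ and ⊡.

For the bound on solution length, let f add one to an n-bit counter that is stored together with its bitwise complement. This map has a monotone circuit of size O(n). Start the counter at zero and let x₁ be its most significant bit. The board has O(n²) tiles, and by Proposition 2 it is solvable but requires at least 2ⁿ⁻¹ moves. This proves (2).

In the remaining cases, Lemma 6 gives membership in NP. Hardness follows from Proposition 1 if ◹ ∈ S, and from its reflection in a horizontal line if ◿ ∈ S. ∎

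Our puzzles also bear on a laser that fades after a fixed number of reflections. With all six pieces allowed, that game is trivial with no reflections, NP-hard with one, and PSPACE-complete with two or more. We do not know whether the game with one reflection is in NP.
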